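# The Measurement Thresholds of Minimum Complexity Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum complexity pursuit (MCP) returns a solution of $y=Ax$ whose first $m$ binary digits have the least Kolmogorov complexity. Jalali and Maleki showed that, at $m=\lceil\log n\rceil$, it recovers every sequence of normalized complexity at most $\kappa$ from $\lceil\kappa\log n\rceil$ Gaussian measurements. We determine how far this can be improved by any choice of matrix. Let $m=\lceil\alpha\log n\rceil$, with $\alpha>1/2$ and $\alpha\kappa\ge5/2$ fixed. For $\alpha=1$, the threshold is $(2+o(1))(\kappa-1)\log n/\log\log n$ measurements. For $\alpha>1$, it is the least integer above $(\alpha\kappa-1)/(\alpha-1)$. Gaussian matrices attain both. For $\alpha<1$, the threshold has order $n^{1-\alpha}\sqrt{\log n}$ and is attained by sparse matrices, while the Gaussian threshold has order $n^{2-2\alpha}$. The lower bounds come from a single family of signals that is hard for all matrices at once.

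## I. Introduction

Compressed sensing recovers a structured vector in $\mathbb R^n$ from $d<n$ linear measurements. Jalali and Maleki [1] proposed Kolmogorov complexity as a universal measure of structure. Their decoder, MCP, truncates each solution of the measurement equations to $m$ binary digits and selects a solution with the simplest truncation. At $m=\lceil\log n\rceil$, they prove that $\lceil\kappa\log n\rceil$ Gaussian measurements recover any sequence whose truncated prefixes have complexity at most $(\kappa+o(1))m$.

This theorem fixes a number of measurements, a resolution and a matrix distribution. Can any of them be improved? We answer this for $m=\lceil\alpha\log n\rceil$, where $\alpha>1/2$ and $\alpha\kappa\ge5/2$ are fixed.

i. **The original resolution, $\alpha=1$.** The number of measurements can be reduced by a factor of order $\log\log n$ and no further, whatever the matrix. We find the leading constant.

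ii. **Finer resolutions, $\alpha>1$.** A constant number of measurements suffices, and we find that number exactly.

iii. **Coarser resolutions, $\alpha<1$.** Every matrix needs polynomially many rows. A Gaussian matrix needs about the square of the optimal number.

The obstruction is that MCP pays nothing for the digits after the $m$th. A competing solution can use these digits, in all $n$ coordinates together, to imitate a few large entries of the signal. We show that no matrix prevents this, not even a noncomputable one designed with knowledge of all the simple signals.

Sections II and III give notation and facts about complexity. Section IV states the results, Section V draws consequences, and Section VI discusses earlier work. The proofs are in Sections VII–IX.

## II. Definitions

Logarithms are to base two. For $t\in[0,1)$ let $[t]_m=2^{-m}\lfloor2^mt\rfloor$, and let $[1]_m=1-2^{-m}$. Vectors are truncated coordinatewise. The first $n$ terms of a sequence $x$ form the vector $x^n$. The Euclidean unit ball of $\mathbb R^d$ is $\mathcal B$.

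For a matrix $A$, define the seminorm
$$\|v\|_A=\min\{\|\xi\|_\infty: A\xi=Av\}.$$
It depends only on the kernel of $A$, and adding rows cannot decrease it. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. Its scaling does not affect MCP.

## III. Kolmogorov complexity

Let $K$ be prefix complexity [8]. A truncated vector is encoded as a list of dyadic rationals, so it determines its own length. For $x\in[0,1]^n$, put
$$K_m(x)=K([x]_m)-K(n).$$
By the coding theorem, the sum of $2^{-K(u)}$ over lists $u$ of length $n$ is at most $C_02^{-K(n)}$, for a constant $C_0$. Hence
$$\big|\{[x]_m:\ x\in[0,1]^n,\ K_m(x)\le k\}\big|\le C_02^k. \tag{1}$$

Let $m_n=\lceil\alpha\log n\rceil$ and $\beta=\alpha\kappa-1$, and define
$$\mathcal X=\Big\{x\in[0,1]^\infty:\ \limsup_{n\to\infty}K([x^n]_{m_n})/m_n\le\kappa\Big\}.$$
For $\alpha=1$ this is the class in Theorem 1 of [1].

**Lemma 1.** Every $x\in\mathcal X$ satisfies $K_{m_n}(x^n)\le(\beta+o(1))\log n$.

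*Proof.* Let $N$ be the least power of two with $N\ge n$, and let $z=[x^N]_{m_N}$. Some integer $n'\in(N,2N]$ has $K(n'\mid z,K(z))\ge\log N$. The pair $(z,n')$ is computable from $[x^{n'}]_{m_{n'}}$ and $m_N$. By symmetry of information,
$$K(z)+\log N\le K(z,n')+O(1)\le(\alpha\kappa+o(1))\log n.$$
Finally, $K([x^n]_{m_n})\le K(n)+K(z)+O(\log m_n)$. ∎

## IV. Our contribution

An *output* of MCP on the signal $x\in[0,1]^n$ is any
$$\hat x\in\arg\min\{K_m(u):\ u\in[0,1]^n,\ Au=Ax\}.$$
This is the decoder of [1], since subtracting $K(n)$ does not change the minimizers. The *error* is $\|\hat x-x\|_2$. Both our upper and our lower bounds apply to every output, so tie-breaking plays no role.

The benchmark is the following form of the upper bound in [1] and [2, Theorem 2].

**Proposition 1.** Let $A$ be Gaussian, $d\le n$, $K_m(x)\le k$ and $0<\eta<1$. With probability at least $1-\eta-e^{-n/2}$, every output has error at most
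$$6\,\frac{n2^{-m}}{\sqrt d}\Big(\frac{C_02^k}{\eta}\Big)^{1/d}.$$

Our main result is a lower bound for every matrix. In Theorems 1 and 2, $\epsilon\in(0,1)$ is fixed, $n$ is sufficiently large, and $d,k,m$ are positive integers. The constants $c,C>0$ depend only on $\epsilon$ and the universal machine.

**Theorem 1.** Suppose that $d,k\le n^{1-\epsilon}$, $k\ge(1+\epsilon)\log(nd)$ and $4\le m\le k^2$. Suppose also that one of the following two cases applies, and set
$$\Phi=\begin{cases}n\,2^{k/d}/\sqrt k&\text{if }4d\le k,\\ n\sqrt k/d&\text{if }k\le d^{1-\epsilon}.\end{cases}$$
There is a finite nonempty set $\mathcal S\subset[0,1]^n$, whose members satisfy $K_m(x)\le k+3\lceil\log k\rceil^2$, with the following property. For every $d\times n$ matrix $A$, and for at least three quarters of the signals in $\mathcal S$, every output of MCP has error at least
$$c\min\{1,\,2^{-m}\Phi\}. \tag{2}$$

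By averaging, for any random matrix some fixed signal suffers the error (2) with probability at least $3/4$. The bound extends to all decoders if the late digits may be chosen after the matrix.

**Corollary 1.** In the setting of Theorem 1, let $A$ be any matrix and $g:\mathbb R^d\to\mathbb R^n$ any map. For at least three quarters of the $x\in\mathcal S$, there is an $x'$ with $[x']_m=[x]_m$ for which $\|g(Ax')-x'\|_2$ is at least (2).

In the first case of Theorem 1, the lower bound has the form of Proposition 1 with $\sqrt k$ in place of $\sqrt d$. In the second case it is much smaller, and other matrices nearly attain it.

**Theorem 2.** Suppose that $k\ge\log n$ and $kn^\epsilon\le d\le n^{1-\epsilon}$. There is a random $d\times n$ matrix such that, for each $x$ with $K_m(x)\le k$, with probability $1-o(1)$ every output has error at most
$$C2^{-m}\big(\sqrt n+\Lambda\,n\sqrt k/d\big).$$
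Here $\Lambda=1$ if $k\le\epsilon^{-1}\log n$, and $\Lambda=(\log k)^{3/2}$ otherwise.

The events in Proposition 1 and Theorem 2 depend on $x$ only through $[x]_m$. These upper bounds therefore also hold in the model of Corollary 1.

We now return to the asymptotic setting of [1]. Let $A_n$ be random $d_n\times n$ matrices with arbitrary distributions, where $1\le d_n\le n$.

- They *succeed* if, for every $x\in\mathcal X$, the largest error of an output on $x^n$ at resolution $m_n$ tends to zero in probability.
- They *fail* if there are $x\in\mathcal X$ and $c>0$ such that, for infinitely many $n$, with probability at least $1/2$ every output has error at least $c$.

**Theorem 3.** Fix $\alpha>1/2$ and $\kappa$ with $\alpha\kappa\ge5/2$, and let $\beta=\alpha\kappa-1$.

(a) Let $\alpha>1$. If $d_n>\beta/(\alpha-1)$ for all large $n$, Gaussian matrices succeed. Otherwise all matrices fail.

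(b) Let $\alpha=1$ and $L=\liminf d_n\log\log n/\log n$. If $L>2(\kappa-1)$, Gaussian matrices succeed. If $L<2(\kappa-1)$, all matrices fail.

(c) Let $\alpha<1$. If $d_n/(n^{1-\alpha}\sqrt{\log n})\to\infty$, some random matrices succeed. Otherwise all matrices fail. Gaussian matrices succeed if $d_n/n^{2-2\alpha}\to\infty$ and fail otherwise.

The condition on $\kappa$ is mild. The estimate in [1] for vectors with one nonzero entry already gives $\alpha\kappa=\alpha+2>5/2$.

## V. Applications

### A. The value of one measurement

The first case of Theorem 1 allows the complexity $k$ to grow polynomially with $n$. Under its hypotheses, vanishing error on all signals with $K_m(x)\le k+3\lceil\log k\rceil^2$ requires, for large $n$,
$$k/d\le m-\log(n/\sqrt k).$$
Thus a measurement is worth at most $m-\log(n/\sqrt k)$ bits to MCP, although it is known with infinite precision.

### B. The finite-length corollary of [1]

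Corollary 1 of [1] assumes $K([x]_m)\le\kappa m$ for all $m$. With $d=\lceil2\alpha\kappa\log n\rceil$, it asserts an error of at most $10n^{1/2-\alpha}/(\sqrt\kappa\log n)$ with high probability. This is false as stated.

Take $\alpha=3/4$ and $\kappa=4\log n$. Let $x$ equal $7/12$ in one coordinate and $1/3$ elsewhere. The hypothesis holds for large $n$. By Lemmas 4 and 5 below, some choice of that coordinate gives an error bounded away from zero with probability at least $1/2$. The later bound in [2] has an additional factor of order $\sqrt{n/d}$ and is consistent with this example.

### C. MCP against least squares

Suppose that the whole signal is fixed before a Gaussian matrix is drawn. As in [2], [4], one can minimize $\|Au-Ax\|_2$ over the truncations with $K_m(u)\le(\beta+\gamma)\log n$, for a small $\gamma>0$. With probability $1-o(1)$, the residual at $[x]_m$ is at most $\sqrt{nd}\,2^{-m}\log n$. For $x\in\mathcal X$, the union bound used for Proposition 1 then gives error at most $n^{1/2-\alpha+(\beta+\gamma)/d+o(1)}$.

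So this decoder needs only a constant number of measurements for every $\alpha>1/2$. By Theorem 3, choosing the simplest exact solution instead costs an unbounded factor at $\alpha=1$ and a polynomial factor at $\alpha<1$, whatever the matrix.

## VI. Related work

Donoho, Kakavand and Mammen [3] studied the simplest solution of a random linear system for signals of finite complexity. MCP [1] extends this to real signals by truncation. Jalali, Maleki and Baraniuk [2], using a conditional variant of the complexity, showed that $3\kappa$ measurements suffice at resolution about $2\log n$. Versions based on compression codes and on empirical entropy appear in [4], [5]. The Gaussian upper bounds in Theorem 3 are the bound of [1], [2] combined with Lemma 1. The new results are the lower bounds and Theorem 2.

Converses in terms of information dimension, such as those of Wu and Verdú [6], concern random sources and do not capture the interaction of $m$ with $n$. Cohen, Dahmen and DeVore [7] showed that $\ell_2$ stability under worst-case $\ell_2$ perturbations of sparse signals is costly for every matrix. Here the perturbation is bounded in $\ell_\infty$, and MCP introduces it itself, even when the signal is fixed in advance. We know of no earlier lower bound for MCP that holds for all matrices and captures this effect.

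We borrow several tools. The normalization in Lemma 2 is due to Lewis [9], and the volume bound is a case of an inequality of Ball [10]. Obtaining simpler descriptions by random subsampling is familiar from algorithmic rate-distortion theory [11]. Our subsample must in addition serve all matrices simultaneously. The matrices in Theorem 2 combine CountSketch [12], subsampling at geometric rates [13], and expansion as used in sparse recovery [14].

## VII. Proof of Theorem 1

Call a $d\times N$ matrix *balanced* if its columns are $\mu_i\phi_i$, where $\mu_i\ge0$, $\|\phi_i\|_2=1$ and
$$\sum_i\mu_i\phi_i\phi_i^T=I_d. \tag{3}$$
Every matrix of rank $d$ becomes balanced after left multiplication by an invertible matrix [9]. This leaves $\|\cdot\|_A$ unchanged. Equation (3) implies $\mu_i\le1$ and $\sum_i\mu_i=d$.

**Lemma 2.** Let $A$ be balanced, and let $Z=A[-1,1]^N$.

(i) We have $\|Af\|_2^2\le\sum_i\mu_if_i^2$ for all $f$, and $\mathcal B\subseteq Z\subseteq\sqrt d\,\mathcal B$.

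(ii) If $r\ge\delta\sqrt d$, then $r\mathcal B$ is covered by at most $(7r/(\delta\sqrt d))^d$ translates of $\delta Z$.

(iii) For $0<\delta\le1$ there is a set $\mathcal M$ of balanced matrices, with $\log|\mathcal M|=O(Nd\log(2N/\delta))$, such that every balanced $A$ has a $B\in\mathcal M$ for which
$$\|z\|_\infty\le2,\ \|z\|_B\le\delta\quad\Longrightarrow\quad\|z\|_A\le2\delta.$$

*Proof.* (i) For a unit vector $\theta$, Cauchy–Schwarz and (3) give $\langle Af,\theta\rangle^2\le\sum_i\mu_if_i^2$. This proves the inequality and the outer inclusion. The inner inclusion follows from $z=\sum_i\langle z,\phi_i\rangle\mu_i\phi_i$.

(ii) For a set $J$ of $d$ indices, let $\mu_J=\prod_{i\in J}\mu_i$ and $D_J=|\det(\phi_i)_{i\in J}|\le1$. The volume formula for zonotopes and the Cauchy–Binet formula give
$$\operatorname{vol}Z=2^d\sum_J\mu_JD_J\ge2^d\sum_J\mu_JD_J^2=2^d.$$
Take a maximal family of disjoint translates of $\delta Z/2$ with centers in $r\mathcal B$. They lie in $1.5r\mathcal B$, and doubling them gives a cover. Compare volumes, using $\operatorname{vol}\mathcal B\le(2\pi e/d)^{d/2}$.

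(iii) Divide $[-1,1]^{d\times N}$ into cubes of side at most $\delta/(3Nd)$. Choose one balanced matrix from each cube that contains one, and let $B$ be the one in the cube of $A$. If $Bz=B\xi$ with $\|\xi\|_\infty\le\delta$, then
$$\|A(z-\xi)\|_2=\|(A-B)(z-\xi)\|_2\le\delta.$$
By (i), $\|z-\xi\|_A\le\delta$. ∎

**Definition 1.** A *trap* of distance $h\ge1$ is a pair of nonempty sets $\mathcal V,\mathcal W\subseteq\{-1,0,1\}^N$ in which distinct members of $\mathcal V$ differ in at least $h$ coordinates. It *catches* $A$ at width $\Delta$ if at least four fifths of the $v\in\mathcal V$ have a $w\in\mathcal W$ with $\|v-w\|_A\le\Delta$.

The members of $\mathcal V$ will give the signals. The much smaller set $\mathcal W$ will give simpler competing solutions. Put $\lambda=\lceil\log k\rceil^2$.

**Lemma 3.** Let $d,k,\Phi$ be as in Theorem 1, with $n=N$. There is a trap that catches every $d\times N$ matrix at a width $\Delta\le1/16$, with
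$$\sqrt h/\Delta\ge c\Phi,\qquad 2^\lambda|\mathcal W|\le|\mathcal V|\le2^{k+2\lambda}.$$
Both sets can be listed from $N$ and $O(\log k)$ further bits.

*Proof.* Enlarging the row space cannot decrease $\|\cdot\|_A$, so it suffices to catch the balanced matrices.

For an integer $s\le k$ to be chosen, take $s$ disjoint blocks of $q=\lfloor N/s\rfloor$ coordinates. Then $q\ge N/(2s)\ge N^\epsilon/2$. A *random spike vector* $v$ has one nonzero entry in each block, with independent uniform positions and signs. Two independent such vectors share their position in at least half the blocks with probability at most
$$2^sq^{-s/2}\le N^{-\epsilon s/3}. \tag{4}$$

Fix a balanced matrix $B$ and a threshold $\mu$. Call $i$ *heavy* if $\mu_i>\mu$, and split $v=v^H+v^L$ into its heavy and light coordinates. At most $d/\mu$ indices are heavy. By Markov's inequality, with probability at least $19/20$,
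$$|\operatorname{supp}v^H|\le\frac{40sd}{\mu N}. \tag{5}$$

*Case 1: $4d\le k$.* Let $s=\lceil15k/(\epsilon\log N)\rceil$ and $\mu=Dk/N$, where $D=2400/\epsilon$. The right side of (5) is at most $d/(2\log N)$. This leaves at most $2^d$ possibilities for $v^H$. Independence of the signs gives
$$\mathrm E\|Bv^L\|_2^2\le\mu d/q\le2Dskd/N^2.$$
So $\|Bv^L\|_2\le r:=\sqrt{40Dskd}/N$ with probability at least $19/20$.

Put $\delta=2^{4-k/d}r/\sqrt d$. By Lemma 2(ii), at most $2^{k-d}$ translates of $\delta B[-1,1]^N$ cover $r\mathcal B$. Classify $v$ by $v^H$ and by the first translate containing $Bv^L$. Outside an event of probability at most $1/10$, this divides the spike vectors into at most $2^k$ classes, each of $\|\cdot\|_B$-diameter at most $2\delta$.

Form $\mathcal W$ from $W=k^22^k$ independent spike vectors and $\mathcal V$ from $V=2^{k+2\lambda}$ further ones. The probability that $\mathcal W$ misses some union of classes of mass at least $1/20$ is at most $2^{2^k}e^{-W/20}$. If it misses none, a fresh spike vector is within $2\delta$ of $\mathcal W$ with probability at least $17/20$. By Hoeffding's inequality, $B$ is then caught at width $2\delta$, except with probability $e^{-V/200}$.

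Apply Lemma 2(iii) with $2\delta$ in place of $\delta$. Here
$$\log|\mathcal M|=O(Ndk)=O(k2^k)=o(W).$$
A union bound over $\mathcal M$ shows that, with probability $1-o(1)$, every balanced matrix is caught at width $\Delta=4\delta$. The bound (4) is at most $2^{-5k}$, and $V\le2^{2k}$. So with probability $1-o(1)$ the distance is at least $h=\lceil s/2\rceil$. Finally, $\Delta=O(\sqrt{sk}\,2^{-k/d}/N)=o(1)$, which gives the required bounds.

*Case 2: $k\le d^{1-\epsilon}$.* Let $s=\lfloor\epsilon k/(1+\epsilon)\rfloor$ and $\mu=Dd/N$, for a large absolute constant $D$. We show that $\|v^L\|_B$ is usually $O(\mu)$.

Put $f_j=\langle Bv^L,\phi_j\rangle/\mu$. By (3), $Bv^L=\mu Bf$. Each $f_j$ is a sum of $s$ independent symmetric variables bounded by one. Their variances sum to at most
$$\frac1{q\mu^2}\sum_{i\text{ light}}\mu_i^2\langle\phi_i,\phi_j\rangle^2\le\frac1{q\mu}\le d^{-\epsilon}.$$
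Such a variable $X$ satisfies $\mathrm Ee^{tX}\le\exp(e^t\mathrm EX^2)$ for $t\ge0$. Take $t=\epsilon\ln d$, which is at least one for large $N$. Then $\mathrm Ee^{t|f_j|}\le2e$. Since $y^2\le e^{ty}$ for $y\ge0$,
$$\mathrm E(|f_j|-1/\epsilon)_+^2\le2e/d.$$
So $\sum_j\mu_j(|f_j|-1/\epsilon)_+^2\le121$ with probability at least $19/20$. On that event, clip $f$ at $\pm1/\epsilon$ and apply Lemma 2(i) to the remainder. This gives
$$\|v-v^H\|_B\le\delta:=(11+1/\epsilon)\mu. \tag{6}$$

By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{\pm1\}^s$ with $2^{\lfloor s/10\rfloor}$ words and distance at least $s/4$. Draw $V_0=Ndk^2$ independent spike vectors. Let $\mathcal V$ consist of these vectors with their signs multiplied by the words of $\mathcal C$. Let $\mathcal W$ consist of all vectors in $\{-1,0,1\}^N$ supported on at most $40s/D$ positions of one of the $V_0$ supports. For large $D$, we have $|\mathcal W|\le V_02^{s/20}$.

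Each member of $\mathcal V$ is distributed as a random spike vector. It satisfies (5) and (6) with probability at least $9/10$, and in that case $v^H\in\mathcal W$. Apply Hoeffding's inequality to the $V_0$ independent groups. It shows that $B$ is caught at width $\delta$, except with probability $e^{-V_0/50}$.

Since $\log|\mathcal M|=O(Ndk)=o(V_0)$, with probability $1-o(1)$ every balanced matrix is caught at width $\Delta=2\delta=O(d/N)$. By (4), with probability $1-o(1)$ the distance is at least $h=\lceil s/4\rceil$. The size bounds follow from $\log(Nd)+s\le k$ and $s/20-1\ge\lambda$.

*Computability.* Round $\Delta$ up to a power of two. In Case 2, first round $d$ up to a power of two and halve $\epsilon$. Then $d,k,h,\Delta$ have descriptions of length $O(\log k)$. The assertion that a given pair catches every matrix is a first-order statement about the real field, so it is decidable [15]. Use the first trap with the required parameters. ∎

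**Lemma 4.** Let $(\mathcal V,\mathcal W)$ be a trap of distance $h$, and let $\Delta\le1/16$ and $m\ge4$. Let $a$ be the largest power of two not exceeding $\frac14\min\{1,2^{-m}/\Delta\}$. Place the trap on $N$ of the $n$ coordinates, and let $b\in[0,1]^n$ equal $1/3$ on those coordinates. Suppose that
$$K_m(b+aw)\le k'\ \text{ for all }w\in\mathcal W,\qquad20C_02^{k'}\le|\mathcal V|.$$
If the corresponding $N$ columns of $A$ are caught at width $\Delta$, then for at least three quarters of the $v\in\mathcal V$, every output on $b+av$ has error at least
$$a\sqrt h/6\ \ge\ \tfrac1{48}\min\{1,2^{-m}\sqrt h/\Delta\}.$$

*Proof.* The hypotheses give $2^{2-m}\le a\le1/4$. Suppose that $\|v-w\|_A\le\Delta$ for the $N$ columns. Then $aA(v-w)=A\xi$ for some $\xi$ supported on those coordinates, with $\|\xi\|_\infty\le2^{-m}/4$.

On these coordinates, every entry of $b+aw$ is at distance $2^{-m}/3$ from the grid $2^{-m}\mathbb Z$. So $b+aw+\xi$ lies in $[0,1]^n$ and has the same truncation as $b+aw$. It also has the same measurements as $b+av$. Every output therefore satisfies $K_m(\hat x)\le k'$.

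Say that $z$ *identifies* $v$ if $|z_i-b_i-av_i|\ge a/2$ for fewer than $h/2$ indices. No vector identifies two members of $\mathcal V$. If an output has error below $a\sqrt h/6$, then fewer than $h/2$ of its coordinates are wrong by more than $a/4$. In that case $[\hat x]_m$ identifies $v$. By (1), this can happen for at most $C_02^{k'}\le|\mathcal V|/20$ of the vectors $v$ under consideration. Finally, $4/5-1/20=3/4$. ∎

*Proof of Theorem 1.* Take the trap of Lemma 3 with $N=n$, let $b=(1/3,\dots,1/3)$, and let $\mathcal S=b+a\mathcal V$. Describing members of the trap by their indices gives
$$K_m(b+aw)\le\log|\mathcal W|+O(\log k),\qquad K_m(b+av)\le k+2\lambda+O(\log k).$$
Since $|\mathcal V|\ge2^\lambda|\mathcal W|$, Lemma 4 applies for large $n$. ∎

*Proof of Corollary 1.* With $v,w,\xi$ as in the proof of Lemma 4, put $x'=b+av-\xi$. It has the same truncation as $b+av$, and $g(Ax')=g(A(b+aw))$ takes at most $|\mathcal W|\le|\mathcal V|/20$ values. If this value is at distance less than $a\sqrt h/6$ from $x'$, it identifies $v$. The same count finishes the proof. ∎

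## VIII. Proof of Theorem 2

For any output, the vector $v=[x]_m-[\hat x]_m$ satisfies $\|v\|_A\le2^{-m}$, and the error is at most $\|v\|_2+\sqrt n\,2^{-m}$. By (1), there are at most $C_02^k$ candidates for $v$.

We construct a matrix with $O(d)$ rows such that, for each fixed $v$,
$$\|v\|_2\le C\big(\sqrt n+\Lambda n\sqrt k/d\big)\|v\|_A. \tag{7}$$
This may fail on an event of probability at most $2^{-2k}$ that depends on $v$, and on one event of probability $o(1)$ that does not. A union bound and a constant rescaling of $d$ then prove the theorem.

Let $v_1^*\ge v_2^*\ge\cdots$ be the magnitudes of the entries of $v$, and let $G$ be a large integer depending on $\epsilon$. Every row $r$ of $A$ satisfies $|\langle r,v\rangle|\le\|r\|_1\|v\|_A$.

*The entries after the $k$th.* For each $j\ge0$ with $k4^j\le n$, put
$$d_j=\lceil d2^{-j/2}\rceil+k,\qquad t_j=\lceil n4^{-j}/d_j\rceil.$$
Take $Gd_j$ independent rows, each with random signs on a uniformly random support of size $t_j$. Altogether this uses $O(d)$ rows.

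Such a row meets one of the largest $k4^j$ entries with probability at least $1-e^{-k/d_j}\ge k/(2d_j)$. If it does, the sign on that entry gives $|\langle r,v\rangle|\ge v^*_{k4^j}$ with probability at least $1/2$. Hence $v^*_{k4^j}\le t_j\|v\|_A$, except with probability $e^{-Gk/4}$. When this holds for all $j$, the bound $t_j\le1+n2^{-3j/2}/d$ gives
$$\sum_{i>k}(v_i^*)^2\le\sum_j3k4^jt_j^2\,\|v\|_A^2\le\big(8n+12kn^2/d^2\big)\|v\|_A^2. \tag{8}$$

*The largest $k$ entries, when $k\le\epsilon^{-1}\log n$.* Take $G$ independent uniform partitions of the coordinates into $d$ parts whose sizes differ by at most one. Add a row of random signs on each part.

If the left side of (8) is at least $\|v\|_2^2/2$, then (7) holds. Otherwise $(v_1^*)^2\ge\|v\|_2^2/(2k)$. In one partition, consider the row containing the largest entry. The contribution of the other entries has second moment at most $\|v\|_2^2/d$. It exceeds $v_1^*/2$ in magnitude with probability at most $8k/d$. Except with probability $(8k/d)^G$, we therefore have $v_1^*\le2\lceil n/d\rceil\|v\|_A$. This gives (7) with $\Lambda=1$.

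*The largest $k$ entries, in general.* Let $d'=d/\log k$. For each power of two $\sigma\le k$, take $G$ independent uniform partitions into $p=\lceil d'\sigma/k\rceil$ parts of nearly equal size. On each part $P$, place an independent Gaussian matrix $A_P$ with $\rho=\lceil Gk/\sigma\rceil$ rows. This uses $O(d)$ rows. With probability $1-o(1)$, both of the following hold.

1. Every $A_P$ has operator norm at most $3\sqrt{|P|}$. This is the standard Gaussian bound, since $|P|\ge\max\{\rho,n^\epsilon/4\}$.

2. For each $\sigma$, every set of $\sigma$ coordinates meets at least $\sigma/2$ parts in one of its $G$ partitions. To see this, expose the coordinates of a fixed set in turn. Each falls in an occupied part with probability at most $4\sigma/p\le n^{-\epsilon/2}$. The set fails in all partitions with probability at most $(2^\sigma n^{-\epsilon\sigma/4})^G\le n^{-2\sigma}$. Sum over the sets and over $\sigma$.

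Condition on partitions satisfying statement 2, and apply it to the largest $\sigma$ entries of $v$. We use the chi-square bound
$$\mathrm P(\chi_\rho^2\le\tau^2\rho)\le(\sqrt e\,\tau)^\rho,\qquad0<\tau<1. \tag{9}$$
It shows that some part has $\|A_Pv_P\|_2\ge\sqrt\rho\,v_\sigma^*/4$, except with probability $2^{-Gk/2}$. Statement 1 gives $\|A_Pv_P\|_2\le3|P|\,\|v\|_A$. Hence
$$v_\sigma^*\le\frac{24n\sqrt k}{d'\sqrt\sigma}\,\|v\|_A.$$
Now $\sum_{i\le k}(v_i^*)^2\le\sum_\sigma\sigma(v_\sigma^*)^2$. Together with (8), this proves (7) with $\Lambda=(\log k)^{3/2}$.

In both constructions, the failure probabilities that depend on $v$ sum to at most $2^{-2k}$ for large $G$. ∎

## IX. Proof of Theorem 3

We first record what is needed for Gaussian matrices.

*Proof of Proposition 1.* We follow [1]. Put $\tau=e^{-1/2}(\eta/(C_02^k))^{1/d}$. By (1) and (9), with probability at least $1-\eta$, all candidates $v=[x]_m-[\hat x]_m$ satisfy $\|Av\|_2\ge\tau\sqrt d\,\|v\|_2$. With probability at least $1-e^{-n/2}$, the operator norm of $A$ is at most $3\sqrt n$. Every output then has $\|Av\|_2\le3n2^{-m}$. Add $\sqrt n\,2^{-m}$ to the resulting bound on $\|v\|_2$. ∎

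**Lemma 5.** Let $\mathcal V$ be the standard basis of $\mathbb R^N$, and let $\mathcal W=\{0\}$. If $d=o(N)$, then with probability $1-o(1)$ this trap catches a Gaussian $d\times N$ matrix at width $7\sqrt d/N$.

*Proof.* Let $g_i$ be the columns. Symmetrization and contraction [16] give
$$\mathrm E\sup_{\|\theta\|_2=1}\Big|\sum_i|\langle g_i,\theta\rangle|-N\sqrt{2/\pi}\Big|\le4\sqrt{Nd}=o(N).$$
The sum is the support function of $A[-1,1]^N$. So this set contains $(N/2)\mathcal B$ with probability $1-o(1)$. Also $\sum_i\|g_i\|_2^2\le2Nd$ with probability $1-o(1)$, and then four fifths of the columns have norm at most $\sqrt{10d}$. ∎

*Success.* By Lemma 1 and Proposition 1 with $\eta=1/\log n$, the Gaussian error is, with probability $1-o(1)$, at most
$$6\,n^{1-\alpha+(\beta+o(1))/d_n}/\sqrt{d_n}.$$
This tends to zero under each of the three stated conditions for Gaussian matrices. For the remaining claim in (c), apply Theorem 2 with $k=\lceil(\beta+1)\log n\rceil$ and $d=\min\{d_n,\lceil\sqrt n\rceil\}$. Fill any unused rows with zeros.

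*Failure for all matrices.* The hypotheses give infinitely many $n$ with $d_n\le d$, where in the three cases
$$d=\Big\lfloor\frac\beta{\alpha-1}\Big\rfloor,\qquad d=\Big\lfloor\frac{(2-\gamma)\beta\log n}{\log\log n}\Big\rfloor,\qquad d=\big\lfloor Gn^{1-\alpha}\sqrt{\log n}\big\rfloor.$$
Here $\gamma\in(0,1)$ and $G$ are constants. For such $n$, pad $A_n$ to $d$ rows with zeros. Let $N$ be the power of two in $(n/4,n/2]$, and put
$$k=\big\lceil\beta\log N+\sqrt{\log N}\big\rceil.$$
Since $\beta\ge3/2>\max\{1,2-\alpha\}$, Lemma 3 applies with a fixed small $\epsilon$. Parts (a) and (b) fall under its first case, and part (c) under its second. In each part, $2^{-m_n}\Phi$ is bounded away from zero:

- In (a), $\Phi\ge N^\alpha2^{\sqrt{\log N}/d}/\sqrt k$, and $d$ is constant.
- In (b), $\Phi\ge N(\log n)^{1/(2-\gamma)}/\sqrt k$ for large $n$.
- In (c), $\Phi=N\sqrt k/d$ has order $n^\alpha$.

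We build one infinite signal in stages, starting from the constant sequence $1/3$. Before stage $j$, finitely many terms have been changed by dyadic amounts, so the current sequence has a finite description. Choose $n=n_j$ as above, so large that $N=N_j>n_{j-1}$ and this description has length at most $\log k$.

Let $b$ be the first $n$ terms of the current sequence, and place the trap on the coordinates $(N,2N]$. Then $K_{m_n}(b+aw)\le\log|\mathcal W|+O(\log k)$, so Lemma 4 applies. Averaging over $A_n$ gives a $v\in\mathcal V$ such that, with probability at least $3/4$, every output on $b+av$ has error at least a constant independent of $j$. Add $av$ to the sequence. Later stages do not change its first $n_j$ terms.

It remains to check that the limit $x$ lies in $\mathcal X$. For $N_j<n\le N_{j+1}$, the prefix $x^n$ is determined by $n$ and the first $j$ stages. Those stages have a description of length
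$$k+2\lambda+O(\log k)=(\beta+o(1))\log N_j,$$
because $N_j$ is a power of two. Hence
$$K([x^n]_{m_n})\le(1+\beta+o(1))\log n=(\kappa+o(1))m_n.$$

*Failure for Gaussian matrices in (c).* Suppose that $d_n\le Gn^{2-2\alpha}$ infinitely often. Run the same construction with the trap of Lemma 5. Its width is $O(n^{-\alpha})$, and Lemma 4 applies with $k'=O(\log\log n)$. Each stage gives a constant error with probability at least $3/4-o(1)$. The first $j$ stages have a description of length $(1+o(1))\log N_j$, so the limit again lies in $\mathcal X$. ∎

## X. Conclusion

For fixed $\alpha>1/2$ and $\alpha\kappa\ge5/2$, we have determined how many measurements MCP needs, both with Gaussian matrices and with the best possible ones. At the resolution of [1], a factor of order $\log\log n$ can be saved, and no matrix saves more. At coarser resolutions Gaussian matrices are far from optimal.

The finite-length bounds leave three gaps. Theorem 1 does not cover the range between $4d\le k$ and $k\le d^{1-\epsilon}$. Its first case differs from Proposition 1 by a factor $\sqrt{k/d}$ and by lower-order terms in the complexity. In Theorem 2, we do not know whether the factor $\Lambda$ is needed when $k$ grows faster than $\log n$.
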